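# THE ASYMPTOTIC CONSTANT OF BOX-SPLINE HISTOGRAMS: OPTIMAL ESTIMATION IN ONE PASS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a box-spline histogram of polynomial order $\varrho$ on $\mathbb R^d$ and densities in a ball of $W_2^s$, $s>\max(\varrho,d/4)$. We find, up to constant factors, the minimax mean square error for estimating its asymptotic constant in one pass over $n$ observations, with $M\ge C_0\log n$ bits of memory and a read-only random seed. For the planar histogram and $s=3$ the error has order $n^{-1}(1+\log^2 n/M)$, and efficient estimation is possible exactly when $M/\log^2n\to\infty$.

*Mathematics Subject Classification*: 62G07, 62G20, 62C20, 68W27.
*Key words and phrases*: histogram, bandwidth selection, quadratic functional, minimax risk, limited memory.

**1. Histograms and memory.** A plug-in bandwidth for a histogram requires an estimate of the constant $\theta(f)$ in the bias term of MISE. Dziedziul and Paluszek [12, Theorems 4.1 and 4.2] estimate it for the planar histogram and $f\in W_2^3$. Their bias is $O(a)$ and their variance has order $1/(na^6)$, which gives mean square error $O(n^{-1/4})$. Their estimator averages over $n/2$ pairs of observations. If consecutive observations are paired and the data lie in a bounded region, it needs only $O(\log n)$ bits.

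Much smaller errors are known. For integrated squared derivatives of order $\varrho$ and smoothness $s$, the optimal order is $n^{-1}+n^{-8(s-\varrho)/(4s+d)}$; see [4], [13], [14] for $d=1$, including efficiency, and [17] for general $d$. Computed directly, these estimators keep either the sample or polynomially many empirical coefficients. In this paper we determine the best order of the error for every amount of memory between these two extremes. In the setting of [12], $O(\log n)$ bits give the error $(\log n)/n$ in place of $n^{-1/4}$, and this cannot be improved.

In Section 2 we state the result. The estimator is constructed in Section 3. In Section 4 we bound the Fisher information of a memory state. The lower bounds are proved in Sections 5 and 6.

Let us mention the closest work on limited memory. For discrete distributions, collision probabilities are studied in [10] and uniformity testing in [11], [8]. The hashing test of [8], applied at one resolution level, suggests the second term of (3) below; its optimality is left open there. Related changes of rate occur under privacy and communication constraints [7], [18]. One-pass estimation of a regression function is treated in [16]. To our knowledge, the matching bounds for $\theta$ under a memory constraint are new, and the third term of (3) has no counterpart in these papers.

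Let $Q$ be a box-spline operator of exact polynomial order $\varrho\ge1$, and let $[]^\beta(x)=x^\beta$. Its asymptotic constant [12, (11)] is
$$\theta(f)=\int_{\mathbb R^d}\int_{[0,1]^d}\Big|\sum_{|\beta|=\varrho}\frac{D^\beta f(t)}{\beta!}\big(Q([]^\beta)(x)-x^\beta\big)\Big|^2dx\,dt .$$
Diagonalizing the inner quadratic form, we get a finite nonempty sum
$$\theta(f)=\sum_l\|D_lf\|_2^2, \tag{1}$$
where the $D_l$ are nonzero homogeneous differential operators of order $\varrho$ with real constant coefficients. Only (1) will be used.

Let $X_1,\dots,X_n$ be a sample from $f$, and let $\omega$ be a random seed independent of it. An *$M$-bit estimator* is a function of $(S_n,\omega)$, where $S_0$ is fixed,
$$S_t=F_t(S_{t-1},X_t,\omega),\qquad t=1,\dots,n, \tag{2}$$
and the states $S_t$ lie in a set with at most $2^M$ elements. The measurable maps $F_t$ are arbitrary and may depend on $n$.

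**2. Asymptotic formulas for the risk.** Fix $L>0$ and $s>\max(\varrho,d/4)$. For $d\le4$ this just means $s>\varrho$; we do not treat $s\le d/4$. Let $\mathcal F$ be the set of densities on $\mathbb R^d$ with $\|f\|_{W_2^s}\le L$, and let
$$\mathcal R_n(M)=\inf_{\widehat\theta}\sup_{f\in\mathcal F}E_f(\widehat\theta-\theta(f))^2,$$
where the infimum is over $M$-bit estimators. Throughout,
$$m=M/\log n,\qquad \bar m=n^{2d/(4s+d)},\qquad s_*=2\varrho+d/2,$$
$$r_n(M)=n^{-\frac{8(s-\varrho)}{4s+d}}+(n^2m)^{-\frac{2(s-\varrho)}{2s+d}}+\mathbf 1_{\{s=s_*\}}\frac{\log n}{nm}. \tag{3}$$
The first two terms coincide when $m=\bar m$. Constants $c,C$ may depend on $Q,d,s,L$.

For $s>2\varrho+d/4$ the information bound (compare [4]) is
$$\mathcal V(f)=4\operatorname{Var}_f\big(Pf(X_1)\big),\qquad P=(-1)^\varrho\sum_lD_l^2 .$$
We call a sequence of estimators *efficient* if
$$\limsup_{n\to\infty}\sup_{f\in\mathcal F}\big[nE_f(\widehat\theta-\theta(f))^2-\mathcal V(f)\big]\le0 .$$

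THEOREM 2.1. *Let $s>\max(\varrho,d/4)$. There are $C_0,n_0$ with the following properties.*

(i) *For all $n\ge n_0$ and $M\ge C_0\log n$,*
$$c\,(n^{-1}+r_n(M))\le\mathcal R_n(M)\le C\,(n^{-1}+r_n(M)).$$

(ii) *Let $s>2\varrho+d/4$ and $M_n\ge C_0\log n$. An efficient sequence of $M_n$-bit estimators exists if and only if $nr_n(M_n)\to0$.*

In the examples $d=2$ and $M\ge C_0\log n$.

EXAMPLE 1. For *the histogram*, $\theta(f)=\frac1{12}\int|\nabla f|^2$ and $s_*=3$. Thus the smoothness assumed in [12, Theorem 4.1] is exactly the critical one, and for it
$$\mathcal R_n(M)\asymp\frac1n\Big(1+\frac{\log^2n}{M}\Big).$$
Efficiency is possible if and only if $M_n/\log^2n\to\infty$.

EXAMPLE 2. For the histogram and $s>3$, efficiency is attained with $O(\log n)$ bits. For $5/2<s<3$ it is possible if and only if $M_n/(n^{(3-s)/(s-1)}\log n)\to\infty$.

EXAMPLE 3. For *the linear histogram* and *the Zwart–Powell histogram*, $\varrho=2$ and $s_*=5$. For $s=4$, the smoothness in [12, Theorem 3.2], we get $\mathcal R_n(M)\asymp n^{-8/9}+(n^2m)^{-2/5}$.

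REMARK. A polynomial rate is impossible with $o(\log n)$ bits. Indeed, for each seed the estimator takes at most $2^M$ values, while $\theta(\mathcal F)$ contains an interval. Hence $\mathcal R_n(M)\ge c4^{-M}$.

**3. Estimation of the asymptotic constant: choice of blocks.** We begin with the squared norm of a mean. Let $\Phi=(\Phi_\lambda)$ be a countably indexed random vector with finitely many nonzero coordinates and Euclidean norm $|\Phi|\le\sqrt K$. With $\Phi'$ an independent copy, put
$$\mu=E\Phi,\qquad\vartheta=|\mu|^2,\qquad\Xi=E\langle\Phi,\Phi'\rangle^2 .$$
Take independent uniform signs $\omega_\lambda$ and labels $\iota_\lambda\in\{1,\dots,p\}$, and let $\Pi x=(\sum_{\iota_\lambda=i}\omega_\lambda x_\lambda)_{i\le p}$. This is the sketch of [1], [9]. For a block of $b$ independent copies of $\Phi$ form
$$\frac1{b(b-1)}\Big(\Big|\sum_{i=1}^b\Pi\Phi^i\Big|^2-\sum_{i=1}^b|\Pi\Phi^i|^2\Big). \tag{4}$$
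For $N\ge b\ge2$, let $U(N,b,p)$ be the average of (4) over $\lfloor N/b\rfloor$ consecutive blocks, with a new $\Pi$ in each block. It is computed with $p$ counters and two running sums.

LEMMA 3.1. *The statistic $U=U(N,b,p)$ has mean $\vartheta$, and*
$$\operatorname{Var}U\le\frac{4\operatorname{Var}\langle\mu,\Phi\rangle}{b\lfloor N/b\rfloor}+\frac CN\Big(\frac{\Xi+K^2/p}{b}+\frac{b\vartheta^2}{p}\Big).$$

*Proof.* Let $\Gamma=\frac1{b(b-1)}\sum_{i\ne i'}\Phi^i\otimes\Phi^{i'}$. Then (4) equals
$$\operatorname{tr}\Gamma+\sum_{\lambda\ne\lambda'}\omega_\lambda\omega_{\lambda'}\mathbf 1_{\{\iota_\lambda=\iota_{\lambda'}\}}\Gamma_{\lambda\lambda'}.$$
Given the data, the last sum has mean zero and variance at most $2\|\Gamma\|_{HS}^2/p$. We have $E\operatorname{tr}\Gamma=\vartheta$. Hoeffding's decomposition gives
$$\operatorname{Var}\operatorname{tr}\Gamma\le\frac4b\operatorname{Var}\langle\mu,\Phi\rangle+\frac{4\Xi}{b^2},\qquad E\|\Gamma\|_{HS}^2\le\vartheta^2+\frac{4K\vartheta}b+\frac{4K^2}{b^2}.$$
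It remains to divide by $\lfloor N/b\rfloor\ge N/(2b)$. ∎

Fix an orthonormal tensor basis of compactly supported wavelets with more than $s$ continuous derivatives. Write it as $\{\psi_\lambda:\lambda\in\Lambda_j,\ j\ge0\}$, where $j$ is the level and $\Lambda_0$ includes the scaling functions. By [15],
$$\|g\|_{W_2^t}^2\asymp\sum_j4^{jt}\sum_{\lambda\in\Lambda_j}\langle g,\psi_\lambda\rangle^2,\qquad0\le t\le s. \tag{5}$$
Let $\Phi_j(x)=(D_l\psi_\lambda(x))_{l,\lambda\in\Lambda_j}$. Define $\mu_j,\vartheta_j,\Xi_j$ from $\Phi_j(X_1)$ as above, and put $h_j=\langle\mu_j,\Phi_j(X_1)\rangle$. The coordinates of $\mu_j$ are $(-1)^\varrho\langle D_lf,\psi_\lambda\rangle$. Hence for $f\in\mathcal F$,
$$\theta(f)=\sum_j\vartheta_j,\qquad\vartheta_j=c_j4^{-j(s-\varrho)},\qquad\sum_jc_j\le C. \tag{6}$$
The vector $\Phi_j(x)$ has a bounded number of nonzero coordinates, and $|\Phi_j|^2\le K_j:=C2^{j(d+2\varrho)}$. Moreover,
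$$\Xi_j\le C2^{-jd}K_j^2,\qquad Eh_j^2\le C2^{j(2\varrho+d/4)}\vartheta_j. \tag{7}$$
For the first bound, note that $\langle\Phi_j(x),\Phi_j(y)\rangle=0$ if $|x-y|>C2^{-j}$, and that the density of $X_1-X_2$ is at most $\|f\|_2^2$. For the second, $W_2^s\subset L^4$, so by Hölder's inequality the support of each $\psi_\lambda$ has probability at most $C2^{-3jd/4}$.

Let $p=\lfloor\min(m/C_0,\bar m)\rfloor$, and let $J$ be the largest integer with $2^{J(2s+d)}\le n\sqrt p$. Put
$$B=2^{-4J(s-\varrho)},\qquad\delta^2=n^{-1}+B .$$
Then
$$J\asymp\log n,\qquad B\le Cr_n(M),\qquad2^{J(2s+d/2)}\le n,\qquad p\le C2^{Jd}. \tag{8}$$
The estimator has two parts, which run in parallel.

*Low levels.* Let $p_0=\lceil\sqrt{\log n}\,\rceil$, and let $j_0$ be the largest integer with $2^{j_0(d+2\varrho)}\le p_0^{1/8}$. Thus $j_0\to\infty$. For each observation, round the coordinates of $(\Phi_0,\dots,\Phi_{j_0})(X_t)$ randomly and without bias to neighbouring multiples of $1/p_0$; zeros remain zeros. Let $\widehat\vartheta_{\rm low}=U(n,\lceil2\sqrt{p_0}\rceil,p_0)$ for these vectors.

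*High levels.* For $j_0<j\le J$ put
$$w_j=\tfrac1{10}\big(j^{-2}+(J+1-j)^{-2}+J^{-1}\big),\qquad N_j=\lfloor nw_j\rfloor .$$
Since $\sum w_j<1/2$, we can give each level two successive segments of the sample, each of length $N_j$, with all segments disjoint. On the first segment we compute, from $\Phi_j$, the pilot estimate
$$\widetilde\vartheta_j=U\big(N_j,\min(N_j,\lceil2^{j(2s+d)}\rceil),p\big).$$
On the second we compute $\widehat\vartheta_j=U(N_j,b_j,p)$, where
$$b_j=\max\big(2,\lfloor\min(N_j,K_j/\bar\vartheta_j)\rfloor\big),\qquad\bar\vartheta_j=|\widetilde\vartheta_j|+\delta/w_j .$$
Finally,
$$\widehat\theta=\widehat\vartheta_{\rm low}+\sum_{j_0<j\le J}\widehat\vartheta_j. \tag{9}$$

THEOREM 3.1. *Let $C_0$ and $n$ be large and $M\ge C_0\log n$. Computed with finite precision, (9) is an $M$-bit estimator whose risk on $\mathcal F$ is at most $C(n^{-1}+r_n(M))$. If $s>2\varrho+d/4$ and $nr_n(M_n)\to0$, it is efficient.*

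*Proof.* All bounds are uniform in $f\in\mathcal F$ and $M$. Put $\kappa_j=1/p+2^{-jd}$, so that $\Xi_j+K_j^2/p\le C\kappa_jK_j^2$. For $0\le j\le J$,
$$\frac{\kappa_jK_j^2}{n^2}\le C4^{j-J}B,\qquad\frac{2^{j(2\varrho+d/4)}\vartheta_j}{n}\le C2^{-jd/4}\delta^2,\qquad\frac{\kappa_j4^{j(s_*-s)}}{n}\le C\delta^2. \tag{10}$$
The first inequality holds at $J$ by (8) and the choice of $J$, and its left side grows by a factor of at least $4$ per level. For the other two, by (6) it suffices to bound the convex sequences $2^{j(4\varrho+d/2-2s)}/n$ and $\kappa_j4^{j(s_*-s)}/n$. Both are at most $2/n$ at $0$ and at most $CB$ at $J$.

Lemma 3.1, together with (6), (7) and (10), gives
$$E(\widetilde\vartheta_j-\vartheta_j)^2\le\frac C{N_j}\Big(Eh_j^2+\frac{\kappa_jK_j^2}{N_j}+\kappa_j4^{j(s_*-s)}\Big)\le\frac{C\delta^2}{w_j^2}. \tag{11}$$
Since $\vartheta_j^2/\bar\vartheta_j\le2|\widetilde\vartheta_j|+2(\widetilde\vartheta_j-\vartheta_j)^2w_j/\delta$, it follows that
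$$E\bar\vartheta_j+E(\vartheta_j^2/\bar\vartheta_j)\le C(\vartheta_j+\delta/w_j).$$
Also $1/b_j\le2/N_j+2\bar\vartheta_j/K_j$, $b_j\le2+K_j/\bar\vartheta_j$ and $\vartheta_j\le K_j$. Applying Lemma 3.1 conditionally on the pilot, we see that $\widehat\vartheta_j$ is unbiased and
$$\begin{aligned}\operatorname{Var}\widehat\vartheta_j&\le\frac C{nw_j}\Big(Eh_j^2+\frac{\kappa_jK_j^2}{nw_j}+\kappa_jK_j\Big(\vartheta_j+\frac\delta{w_j}\Big)\Big)\\&\le C\Big(\frac{2^{-jd/4}\delta^2}{w_j}+\frac{2^{j-J}\delta\sqrt B}{w_j^2}+\frac{c_j4^{j(s_*-s)}}{npw_j}\Big).\end{aligned}$$
We sum over $j_0<j\le J$, using $1/w_j\le10\min(j^2,(J+1-j)^2,J)$. The first terms give $o(\delta^2)$ and the second $O(\delta\sqrt B)$. The third give $o(1/n)$ if $s>s_*$, $O(B)$ if $s<s_*$, and $O(J/(np))$ if $s=s_*$. The $\widehat\vartheta_j$ are independent, so
$$\operatorname{Var}\sum_j\widehat\vartheta_j\le o(\delta^2)+C\delta\sqrt B+Cr_n(M). \tag{12}$$

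At the low levels, rounding moves the vector by at most $C\sqrt{j_0+1}/p_0=o(1)$. We may take $K=Cp_0^{1/8}$, and we have $\Xi\le K^2$ and $\vartheta\le C$. Lemma 3.1 yields
$$\operatorname{Var}\widehat\vartheta_{\rm low}\le\frac{4+o(1)}n\operatorname{Var}\sum_{j\le j_0}h_j+o(1/n). \tag{13}$$
This is at most $C\delta^2$ by (7), (10) and Minkowski's inequality. By (6) the bias of $\widehat\theta$ is $O(\sqrt B)$. The risk bound follows.

Let $s>2\varrho+d/4$. The wavelet series of $D_lf$ converges in $W_2^\varrho$, and $Eh_j^2\le C2^{-jd/4}$. Hence $\sum_jh_j=Pf(X_1)$ in mean square, uniformly on $\mathcal F$, and (13) is at most $(\mathcal V(f)+o(1))/n$. If $nr_n(M_n)\to0$, then (12) and $B$ are $o(1/n)$. Minkowski's inequality now gives efficiency.

It remains to count bits. Each low-level counter is a multiple of $1/p_0$ bounded by a power of $p_0$, so these counters take $O(p_0\log p_0)=o(\log n)$ bits. At the high levels, truncate the coordinates of $\Phi_j$ towards zero to multiples of $n^{-C_1}$. Truncate every finished statistic likewise. For large $C_1$ this changes each $U(N,b,p)$ by at most $n^{-2}$. The pilots were used only through (11), which remains true, and the other changes are negligible.

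All high levels reuse the same $p$ counters. These and a bounded number of further registers take $O(\log n)$ bits each. The total is at most $C'p\log n$, with $C'$ independent of $C_0$. We take $C_0\ge\max(C',1)$. ∎

**4. Fisher information of a state.** In this section the $X_i$ are i.i.d., and $\phi(X_1)\in\mathbb R^k$ satisfies
$$E\phi=0,\qquad\sum_\lambda|\phi_\lambda|\le A\sqrt k,\qquad E\langle v,\phi\rangle^2\le A|v|^2\quad(v\in\mathbb R^k). \tag{14}$$
Let $Y$ be a sum of $q$ independent copies of $\phi(X_1)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$Ee^{\langle v,Y\rangle}\le e^{Aq|v|^2}\qquad\text{if }\|v\|_\infty\le1/(A\sqrt k). \tag{15}$$
The first lemma is a variant of the bounds in [3]. We write $I$ for mutual information and $H$ for entropy.

LEMMA 4.1. *For every finitely valued random variable $W$,*
$$E|E(Y\mid W)|^2\le8Aq\,I(Y;W)+8A^2k^2e^{-q/(Ak)}.$$

*Proof.* Let $y=E(Y\mid W)$, and let $\bar y$ be $y$ with its coordinates clipped to $[-\tau,\tau]$, where $\tau=2q/\sqrt k$. Put $v=\bar y/(2Aq)$. The variational formula for relative entropy and (15) give
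$$I(Y;W)\ge E\big(\langle v,y\rangle-Aq|v|^2\big)\ge E|\bar y|^2/(4Aq).$$
By (15), $\Pr(|Y_\lambda|>\tau+x)\le2e^{-q/(Ak)}e^{-x/(A\sqrt k)}$. Jensen's inequality then gives
$$E|y-\bar y|^2\le\sum_\lambda E(|Y_\lambda|-\tau)_+^2\le4A^2k^2e^{-q/(Ak)}.$$
Now use $|y|^2\le2|\bar y|^2+2|y-\bar y|^2$. ∎

For a state computed in one pass we gain a factor $\log n$. The idea of adding information over time scales comes from [5], [6]. A logarithmic memory cost in Gaussian mean estimation appears in [20].

LEMMA 4.2. *Assume (14). Let $\alpha>0$, $kn^\alpha\le\ell\le n$ and $M\ge\log n$, and let the states satisfy (2) with a fixed seed. For $n\ge n_0(A,\alpha)$ and all $t\le\ell$,*
$$E\Big|E\Big(\sum_{i=1}^t\phi(X_i)\Bigm|S_t\Big)\Big|^2\le C(A,\alpha)\,\ell m .$$

*Proof.* By freezing the state after time $t$, we may assume $t=\ell$. Extend the sample to all integer times, keeping the state unchanged outside steps $1,\dots,\ell$. Put
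$$g=E\Big(\sum_{i=1}^\ell\phi(X_i)\Bigm|S_\ell\Big),\qquad\mathcal I=E|g|^2,\qquad u_t=E(g\mid X_i,\ i\le t).$$
Then $u_t$ is a function of $S_t$. It is a martingale equal to $0$ for $t\le0$ and to $g$ for $t\ge\ell$. The numbers $\beta_i=E\langle g,\phi(X_i)\rangle$ vanish outside $[1,\ell]$ and sum to $\mathcal I$.

For $q\le\ell$ let
$$Y_{t,q}=\sum_{t-2q<i\le t-q}\phi(X_i),\qquad y_{t,q}=E(Y_{t,q}\mid S_{t-2q},S_t).$$
Then $E\langle u_t-u_{t-2q},y_{t,q}\rangle=\sum_{t-2q<i\le t-q}\beta_i$. Summing over $1\le t\le3\ell$ counts each $\beta_i$ exactly $q$ times. Orthogonality of martingale increments gives $\sum_tE|u_t-u_{t-2q}|^2\le2q\mathcal I$. By the Cauchy–Schwarz inequality,
$$\mathcal I\le\frac2q\sum_{t=1}^{3\ell}E|y_{t,q}|^2. \tag{16}$$
The observations in $Y_{t,q}$ are independent of $S_{t-2q}$, and together with it they determine $S_{t-q}$. Later observations are independent of all these variables. Therefore
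$$I\big(Y_{t,q};(S_{t-2q},S_t)\big)\le H(S_t\mid S_{t-2q})-H(S_t\mid S_{t-q})=:I_{t,q}.$$
For $q\ge kn^{\alpha/2}$ and large $n$, Lemma 4.1 and (16) give $\mathcal I\le16A\sum_tI_{t,q}+1$. Average this over the powers of two $q\in[kn^{\alpha/2},\ell]$, of which there are at least $c\alpha\log n$. For each $t$ the sum $\sum_qI_{t,q}$ telescopes and is at most $H(S_t)\le M$. ∎

**5. Lower bounds: one resolution level.** Let $\mathcal F_\varepsilon=\{f\in\mathcal F:\|f\|_2\le\varepsilon\}$. For Theorem 2.1(ii) we need lower bounds on $\mathcal F_\varepsilon$ with constants independent of $\varepsilon$.

Take a smooth compactly supported density $f_*$ equal to $1$ on $[0,1/2]^d$. Put $f_0=R^{-d}f_*(\cdot/R)$, with $R\ge1$ so large that $\|f_0\|_{W_2^s}\le\min(L,\varepsilon)/2$. From now on $c,C$ do not depend on $R$, although the threshold for $n$ may.

Fix one mother wavelet $\psi$. At each large level $j$ it generates $k_j\asymp R^d2^{jd}$ basis functions supported in $[0,R/2]^d$. For a finite set $\mathcal J$ of such levels, collect these functions, multiplied by $R^{d/2}$, into a vector $\phi$ of dimension $k=\sum_{j\in\mathcal J}k_j$. Its coordinates are centred and orthonormal in $L^2(f_0)$, and $\sum_\lambda|\phi_\lambda|\le C\sqrt k$. Put
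$$f_z=f_0(1+\langle z,\phi\rangle),\qquad z\in\mathbb R^k.$$
Writing $j$ for the level of $\lambda$, we call $z$ *admissible* if
$$\|\langle z,\phi\rangle\|_\infty\le1/2,\qquad R^{-d}\sum_\lambda4^{js}z_\lambda^2\le c_L. \tag{17}$$
By (5) we can choose $c_L>0$, independent of $R$, so that $f_z\in\mathcal F_\varepsilon$ for admissible $z$. For such $z$ the score $\phi_z=\phi/(1+\langle z,\phi\rangle)$ satisfies (14) under $f_z$, with $A$ independent of $R$ and $z$.

Since $f_0$ is constant on the support of $\phi$,
$$\theta(f_z)=\theta(f_0)+R^{-d}z^TGz,\qquad G_{\lambda\lambda}=\theta(\psi)4^{j\varrho},\qquad0\preceq G\preceq C\operatorname{diag}(4^{j\varrho}).$$
Here $\theta(\psi)>0$ by Plancherel's theorem, and the last bound follows from (5). Let $z_\lambda=\sigma_j\zeta_\lambda$, where the $\zeta_\lambda$ are i.i.d., either standard normal or uniform on $[-1,1]$. The variance of a quadratic form in $\zeta$ is at most a constant times the squared Hilbert–Schmidt norm of its matrix. This norm is monotone on positive semidefinite matrices. Hence
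$$E\theta(f_z)=\theta(f_0)+\theta(\psi)E\zeta_\lambda^2\sum_{j\in\mathcal J}R^{-d}k_j4^{j\varrho}\sigma_j^2,\qquad\operatorname{Var}\theta(f_z)\le C\sum_{j\in\mathcal J}2^{j(d+4\varrho)}\sigma_j^4. \tag{18}$$

We use the method of two fuzzy hypotheses (see [19]). Suppose that under two priors on admissible vectors, $\theta(f_z)$ lies with probability $1-o(1)$ in two half-lines at distance $2\Delta$. Suppose also that for every fixed seed the two laws of $S_n$ are within $1/2$ in total variation. Thresholding an estimator at the midpoint shows that its two Bayes risks sum to at least $(1/2-o(1))\Delta^2$. Our priors do not depend on the seed, so we can integrate over it. The maximal risk is then at least $c\Delta^2$. We therefore keep the seed fixed below.

THEOREM 5.1. *There is $c>0$ such that for every $\varepsilon>0$, all $n\ge n_0(\varepsilon)$ and $1\le m\le\bar m$, every $M$-bit estimator satisfies*
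$$\sup_{f\in\mathcal F_\varepsilon}E_f(\widehat\theta-\theta(f))^2\ge c\,(n^2m)^{-2(s-\varrho)/(2s+d)}.$$

*Proof.* Let $\mathcal J=\{j\}$, where $j$ is the least integer with $2^{j(4s+2d)}\ge n^2m$. Then $k\le CR^d\bar m\le n^{1-\alpha}$ for a fixed $\alpha>0$, because $s>d/4$. We compare $z=0$ with the uniform prior $\pi$ on $[-\sigma,\sigma]^k$, where $\sigma=\gamma2^{-j(s+d/2)}$ and $\gamma$ is a small constant.

The two quantities in (17) are at most $CR^{d/2}2^{-js}$ and $C\gamma^2$, so all these vectors are admissible. By (18) and Chebyshev's inequality we may take $\Delta=c\gamma^24^{-j(s-\varrho)}$.

We follow the divergence one observation at a time, as in [11]. Let $\bar E$ denote expectation under the mixture. Let $d_t$ be the Kullback–Leibler divergence of the mixture law of $S_t$ from its law under $f_0$. Given $S_t$, the next observation has density $f_{\bar z_t}$, where $\bar z_t=\bar E(z\mid S_t)$. The chain rule, data processing and $\mathrm{KL}\le\chi^2$ give
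$$d_{t+1}\le d_t+\bar E|\bar z_t|^2 .$$
Let $p_z(y)=\Pr_z(S_t=y)$. Then $\nabla_zp_z(y)=p_z(y)g_z(y)$, where $g_z(y)=E_z(\sum_{i\le t}\phi_z(X_i)\mid S_t=y)$. Integration by parts gives
$$\int z_\lambda p_z(y)\,d\pi=\int\frac{\sigma^2-z_\lambda^2}2\,\partial_\lambda p_z(y)\,d\pi .$$
Thus $\bar z_{t,\lambda}=\bar E\big(\tfrac12(\sigma^2-z_\lambda^2)g_{z,\lambda}(S_t)\mid S_t\big)$. By Jensen's inequality and Lemma 4.2 with $\ell=n$, we get $\bar E|\bar z_t|^2\le C\sigma^4nm$. Hence $d_n\le C\sigma^4n^2m\le C\gamma^4$. For small $\gamma$, Pinsker's inequality finishes the proof. ∎

The same family, with $R$ fixed, gives the classical bound (compare [4], [17]), valid for all $M$:
$$\mathcal R_n(M)\ge c\big(n^{-1}+n^{-8(s-\varrho)/(4s+d)}\big). \tag{19}$$
Indeed, use the above prior with the least $j$ such that $2^{j(4s+d)}\ge n^2$. For independent $z,z'\sim\pi$, the laws of the whole sample satisfy
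$$1+\chi^2=E(1+\langle z,z'\rangle)^n\le e^{n^2k\sigma^4/2}\le e^{CR^d\gamma^4}.$$
Taking $\gamma$ small gives the second term. For the first, use a single fixed wavelet and compare a small $z>0$ with $z+c/\sqrt n$. The values of $\theta$ differ by order $n^{-1/2}$, and the divergence is at most $2c^2$.

**6. Lower bounds: the critical smoothness.** For $s=s_*$, about $\log n$ levels compete for the same memory. To treat them together, we simulate the estimator by adaptive linear Gaussian measurements, the model studied in [2]. We first bound what such measurements reveal about the scale of a Gaussian vector.

LEMMA 6.1. *Let $z\sim N(0,\Sigma_u)$, where $\Sigma_u=\operatorname{diag}((\sigma_\lambda+u)^2)$, $\sigma_\lambda>0$ and $0\le u\le\eta$. One observes*
$$W_t=\langle a_t,z\rangle+\epsilon_t,\qquad t=1,\dots,T,$$
*with independent standard normal errors. The vectors $a_t$ are bounded functions of earlier observations and of independent auxiliary randomness, which is also observed. If $E_u\sum_t|a_t|^2\le\mathcal E$ for all $u$, then the laws for $u=0$ and $u=\eta$ are within $\eta\sqrt{\mathcal E}$ in total variation.*

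*Proof.* Write $\Sigma=\Sigma_u$ and $\Omega_t=\sum_{i\le t}a_ia_i^T$. The posterior after $t$ steps is $N(\mu_t,V_t)$, where
$$V_t=(\Sigma^{-1}+\Omega_t)^{-1},\qquad\mu_t=V_t\sum_{i\le t}a_iW_i .$$
Given the past and the auxiliary randomness, $W_t$ is normal with mean $a_t^T\mu_{t-1}$ and variance $\tau_t=1+a_t^TV_{t-1}a_t$. The increment $\mu_t-\mu_{t-1}$ then has mean zero and covariance
$$\Delta_t=V_{t-1}-V_t=V_{t-1}a_ta_t^TV_{t-1}/\tau_t .$$
Put $D=-\partial_u\Sigma^{-1}=2\Sigma^{-3/2}$. With the observations fixed, $\partial_uV_t=V_tDV_t$ and $\partial_u\mu_t=V_tD\mu_t$. Adding the conditional informations of the $W_t$, we find that the Fisher information about $u$ is
$$\mathcal I(u)=\sum_tE\Big(\mu_{t-1}^TD\Delta_tD\mu_{t-1}+\tfrac12\operatorname{tr}(D\Delta_tD\Delta_t)\Big).$$
Let $\Psi_t=\mu_t^TDV_tD\mu_t\ge0$. Then $\Psi_0=0$, and since $V_t$ is known before $W_t$,
$$E\Psi_t-E\Psi_{t-1}=-E\mu_{t-1}^TD\Delta_tD\mu_{t-1}+E\operatorname{tr}(DV_tD\Delta_t).$$
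Sum this identity over $t$, and use $V_t+\frac12\Delta_t\preceq\Sigma$ and $\sum_t\Delta_t=\Sigma-V_T\preceq\Sigma\Omega_T\Sigma$. We obtain
$$\mathcal I(u)\le\sum_tE\operatorname{tr}(D\Sigma D\Delta_t)\le E\operatorname{tr}(\Sigma D\Sigma D\Sigma\,\Omega_T)=4E\operatorname{tr}\Omega_T\le4\mathcal E .$$
The total variation distance is at most $\frac12\int_0^\eta\sqrt{\mathcal I(u)}\,du$. ∎

THEOREM 6.1. *Let $s=s_*$. There is $c>0$ such that for every $\varepsilon>0$, all $n\ge n_0(\varepsilon)$ and $1\le m\le\log^2n$, every $M$-bit estimator satisfies*
$$\sup_{f\in\mathcal F_\varepsilon}E_f(\widehat\theta-\theta(f))^2\ge c\,\frac{\log n}{nm}.$$

*Proof.* *Step 1: the priors.* Let $\alpha=1/(10(2s+d))$ and
$$\mathcal J=\{j:n^{1-2\alpha}\le2^{j(2s+d)}\le n^{1-\alpha}\},\qquad\nu=|\mathcal J|\asymp\log n .$$
For a small constant $\gamma$ put
$$\sigma_j=\gamma\nu^{-1/2}2^{-j(s+d/2)},\qquad\eta=\gamma(nm)^{-1/2}.$$
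For large $n$ we have $\eta\le\sigma_j$ and $2\sigma_j\le n^{\alpha-1/2}$. For $0\le u\le\eta$, let $\pi_u$ be the law of $z_\lambda=(\sigma_j+u)\zeta_\lambda$ with standard normal $\zeta_\lambda$.

With probability $1-o(1)$, all $|\zeta_\lambda|\le\log n$ and the sum of the $\zeta_\lambda^2$ at each level $j$ is at most $2k_j$. The two quantities in (17) are then $o(1)$ and at most $C\gamma^2$, so $z$ is admissible.

Since $d+2\varrho=s+d/2$, (18) shows that the means of $\theta(f_z)$ under $\pi_\eta$ and $\pi_0$ differ by at least
$$c\sum_{j\in\mathcal J}2^{j(d+2\varrho)}\sigma_j\eta=c\gamma^2\sqrt{\nu/(nm)}. \tag{20}$$
The variances are at most $C\sum_{j\in\mathcal J}2^{-j(2s+2d)}\le Cn^{-1-\alpha}$, which is negligible compared with the square of (20). Our two priors are $\pi_0$ and $\pi_\eta$, each conditioned on admissibility. It remains to compare the resulting laws of $S_n$.

*Step 2: linearization on short blocks.* Put $\ell=\lceil kn^\alpha\rceil$. We have $k\le CR^dn^{d/(2s+d)}$, so $\ell\le n$. By (17), admissible vectors satisfy $|z|^2\le CR^dn^{2\alpha-2s/(2s+d)}$. Since $(2s-d)/(2s+d)=40\varrho\alpha$, for large $n$ they satisfy
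$$\ell|z|^2\le n^{-5\alpha}. \tag{21}$$
Add idle steps so that the sample consists of $T\le2n/\ell$ blocks of length $\ell$.

Fix a block and an entrance state. Renumber the observations and states within the block by $i=1,\dots,\ell$, and put
$$g_i=E_0\Big(\sum_{i'\le i}\phi(X_{i'})\Bigm|S_i\Big),\qquad g_0=0,$$
where $E_0$ refers to $f_0$. By Lemma 4.2,
$$E_0|g_i|^2\le C\ell m. \tag{22}$$
Over all blocks, entrance states and $i\ge1$, these vectors take at most $2n4^M$ values $g$, and $M\le\log^3n$. For each nonzero value $g$,
$$\pi_u\big(|\langle z,g\rangle|>n^{\alpha-1/2}|g|\log^2n\big)\le2e^{-(\log^4n)/2}.$$
Call $z$ *regular* if it is admissible and none of these events occurs. This has probability $1-o(1)$ under both $\pi_0$ and $\pi_\eta$. Fix a regular $z$. By (22), for every block and entrance state,
$$E_0\langle z,g_i\rangle^2\le\ell n^{3\alpha-1}. \tag{23}$$

Let $Z_i$ be the likelihood ratio of $S_i$ under $f_z$ with respect to $f_0$, and let $e_i=Z_i-1-\langle z,g_i\rangle$, so $e_0=0$. Since $S_i$ is a function of $(S_{i-1},X_i)$,
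$$Z_i=E_0\big(Z_{i-1}(1+\langle z,\phi(X_i)\rangle)\mid S_i\big),\qquad g_i=E_0\big(g_{i-1}+\phi(X_i)\mid S_i\big).$$
Consequently,
$$e_i=E_0\big(e_{i-1}+(Z_{i-1}-1)\langle z,\phi(X_i)\rangle\mid S_i\big).$$
The two summands are orthogonal, so
$$E_0e_i^2\le(1+2|z|^2)E_0e_{i-1}^2+2|z|^2E_0\langle z,g_{i-1}\rangle^2 .$$
With (21) and (23) this gives $E_0e_\ell^2\le C\ell n^{-1-2\alpha}$.

Put $\xi=\langle z,g_\ell\rangle$. By (21), the vectors $v=\pm n^{5\alpha/2}z$ satisfy $|v|\le\ell^{-1/2}\le1/(A\sqrt k)$. Thus (15) and Jensen's inequality give $E_0\exp(n^{5\alpha/2}|\xi|)\le2e^A$. Splitting at $|\xi|=n^{-2\alpha}$, we get $E_0\xi^4\le n^{-4\alpha}E_0\xi^2+n^{-2}$. By (23) we conclude that
$$E_0e_\ell^2+E_0\xi^4\le C\ell n^{-1-\alpha}. \tag{24}$$

*Step 3: simulation.* Let $p_z$ be the law of the exit state of the block, given its entrance state. We replace this transition by the following one, defined for every $z\in\mathbb R^k$. Draw $y',y''$ independently from $p_0$, and observe
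$$W=\sqrt{2\pi}\,\langle g_\ell(y'),z\rangle+\epsilon,\qquad\epsilon\sim N(0,1).$$
Move to $y'$ if $W>0$, and to $y''$ otherwise. The new exit law is
$$q_z(y)=p_0(y)\big(1+\varphi(y)-E_0\varphi\big),\qquad\varphi(y)=\Pr\big(\epsilon<\sqrt{2\pi}\,\xi(y)\big).$$
Taylor's formula gives $|\varphi-\frac12-\xi|\le C\xi^2$. Also $E_0\xi=0$ and $E_0\xi^2\le\ell|z|^2$. For regular $z$ we therefore have $q_z\ge p_0/4$. Since $p_z=p_0(1+\xi+e_\ell)$, (24) yields
$$\mathrm{KL}(p_z\|q_z)\le4E_0\Big(\frac{p_z-q_z}{p_0}\Big)^2\le C\ell n^{-1-\alpha}.$$
This holds for every block and entrance state. By the chain rule, the divergence between the true and simulated final states is at most $Cn^{-\alpha}$. Hence for $u\in\{0,\eta\}$, the true law under the conditioned prior is within $o(1)$ in total variation of the simulated law under $\pi_u$.

The simulation is an experiment as in Lemma 6.1, with $a_t=\sqrt{2\pi}\,g_\ell(y')$. Since $y'$ is drawn from $p_0$ whatever $z$ is, (22) gives $E_u\sum_t|a_t|^2\le CT\ell m\le Cnm$. So the two simulated laws are within $C\eta\sqrt{nm}=C\gamma$. For small $\gamma$ the two true laws are within $1/2$, and (20) finishes the proof. ∎

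*Proof of Theorem 2.1.* The upper bound in (i) and the sufficiency in (ii) are Theorem 3.1. The lower bound in (i) follows from (19) and Theorems 5.1 and 6.1. Indeed, the second term of (3) is dominated by the first when $m>\bar m$, and the third is at most $1/n$ when $m>\log^2n$.

Now let $s>2\varrho+d/4$, and suppose that $nr_n(M_n)\not\to0$. The first term of (3) is $o(1/n)$. So along a subsequence either the second or the third term is at least $c/n$. In the first case eventually $m\le\bar m$. In the second, $s=s_*$ and eventually $m\le\log^2n$. By Theorem 5.1 or 6.1, along this subsequence the maximal risk on $\mathcal F_\varepsilon$ is eventually at least $c'/n$, with $c'$ independent of $\varepsilon$.

On the other hand, the embedding $W_2^{d/4}\subset L^4$ gives
$$\mathcal V(f)\le4\|f\|_2\|Pf\|_4^2\le C\varepsilon,\qquad f\in\mathcal F_\varepsilon .$$
Taking $\varepsilon<c'/C$ shows that no sequence of $M_n$-bit estimators is efficient. ∎
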